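\documentclass[review]{elsarticle}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Rig}{\mathcal{R}}
\renewcommand{\top}{\mathsf{T}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}
\title{An Eckart--Young Theorem over the Integers: Oversampling, Determinants and Matrix Rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that an integer matrix which is close to a real matrix of low rank is close to an integer matrix of low rank, with losses that do not depend on its dimensions. Let the entries of $M$ be integers of modulus at most $H$, and let $\tau_k$ be the Frobenius error of its truncated singular value decomposition of rank $k$. Then there are $O(k\log(2kH))$ columns $C$ of $M$ and a matrix $W$ with entries $0,\pm1$ such that $\|M-CW\|_F^2=O(k\log(2kH))\,\tau_k^2$. For $H\ge50k^2$ both bounds are optimal up to constant factors among all integer approximations: up to rank $k\log_2H$ no dimension-free error factor exists, and at rank $O(k\log H)$ the factor is $\Omega(k\log H)$. We also prove that an oversampled CUR approximation, computable in randomised polynomial time, reproduces all but $O(k\log(2kH))\,\tau_k^2$ entries exactly, and we prove a converse. Thus the singular values of a bounded integer matrix determine its rigidity, up to a logarithmic factor in the rank and a nearly linear factor in each direction. Finally, every zero-one matrix is within $\operatorname{poly}(k)\,\tau_k^2$ entries of a zero-one matrix of rank $\operatorname{poly}(k)$, and here the rank must grow at least quadratically.
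\end{abstract}

\begin{keyword}
Integer matrices \sep CUR decomposition \sep determinants \sep oversampling \sep matrix rigidity
\end{keyword}
\end{frontmatter}

\tableofcontents

\section{Introduction}\label{sec:intro}

\subsection{Low-Rank Approximation and Integer Data}

Many of the matrices to which low-rank approximation is applied have integer entries. Adjacency and incidence matrices, contingency tables, word counts, ratings and quantised images are all of this kind. We say that $M\in\Z^{m\times n}$ has \emph{height at most $H$} if $|M_{ij}|\le H$ for all $i,j$.

By the theorem of Eckart and Young \cite{EY}, the best approximation of rank $k$ in the Frobenius norm is the \emph{truncated singular value decomposition} $M_k$, whose squared error is
\[\tau_k^2=\|M-M_k\|_F^2=\sum_{i>k}\sigma_i^2 .\]
The matrix $M_k$ retains nothing of the arithmetic of $M$. Rounding its entries destroys the low rank, and rounding its factors can create a squared error of order $mn$ however small $\tau_k$ is. We ask whether there is nevertheless an \emph{integer} matrix $L$, of rank not much larger than $k$, with
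\begin{equation}\label{eq:goal}
\|M-L\|_F^2\le\Gamma\,\tau_k^2 ,
\end{equation}
where neither the rank nor $\Gamma$ depends on $m$ and $n$.

Such a bound says more than its real counterpart. Write $\|X\|_0$ for the number of nonzero entries of $X$. For integer matrices $\|X\|_0\le\|X\|_F^2$, so \eqref{eq:goal} implies that $M$ \emph{equals} a low-rank matrix outside $\Gamma\tau_k^2$ positions. Decay of the singular values, which is an analytic property, then has an exact algebraic explanation, and one that survives reduction modulo every prime.

\subsection{Integral Determinants and Oversampling}

Our starting point is the analysis by de Hoog and Hegland \cite{dHH} of the CUR approximation
\[M\approx CA^+R,\qquad C=M_{:,J},\quad R=M_{I,:},\quad A=M_{I,J}.\]
They express local errors through bordered determinants and sum these under volume sampling. The global error is then controlled by the ratio $\|C_{k+1}(M)\|_F^2/\|C_k(M)\|_F^2$, where the compound matrix $C_s(M)$ lists the minors of order $s$. Oversampling the rows lowers their error factor from $(k+1)^2$ to $k+1$.

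This method suits integer data, because minors remain integers whereas singular vectors do not. A bordered determinant either vanishes, and then an entry of $M$ is reproduced exactly, or has modulus at least one. A sum of squared minors therefore also counts errors. The conversion costs a factor as large as $(kH^2)^k$, but it is paid only once. With $d$ additional rows and columns only its $d$-th root remains, which is bounded when $d$ is of order $k\log(2kH)$.

The same amount of oversampling makes the coefficients integral. Once there are more subset sums of the selected columns than possible values on the selected rows, two sums coincide on those rows. Relations with coefficients $0,\pm1$ can then take the place of $A^+R$. The main step is to choose these relations so that the residuals add like orthogonal vectors.

\subsection{Earlier Work on Skeletons, Stability and Rigidity}

For real matrices the theory is well developed; see the survey \cite{EKN}. Deshpande, Rademacher, Vempala and Wang \cite{DRVW} introduced volume sampling and obtained the factor $k+1$ for $k$ columns. Guruswami and Sinop \cite{GS} obtained $(s+1)/(s+1-k)$ for $s$ columns. Zamarashkin and Osinsky \cite{ZO} proved the factor $(k+1)^2$ for skeletons, and Boutsidis and Woodruff \cite{BW} reached $1+\varepsilon$ with $O(k/\varepsilon)$ rows and columns. All these results use real coefficients.

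Discrete low-rank approximation has mainly been studied as an optimisation problem. There are iterative methods for integer factorisations \cite{DLP}, and approximation algorithms for the Hamming distance and for binary factors \cite{BKW,Ban}. The guarantees of the latter refer to the discrete optimum. They leave open how far that optimum can be from $\tau_k$.

Comparisons with the real optimum are familiar in the analysis of Boolean functions. Friedgut, Kalai and Naor \cite{FKN} and Kindler and Safra \cite{KS} showed that a Boolean function close to a polynomial of low degree is close to a function of few variables. Gopalan et al.\ \cite{GOSSW} showed that a Boolean function which is very close to having $k$ Fourier coefficients is close to a Boolean function with $k$ Fourier coefficients. This is a statement about the matrices $f(x\oplus y)$, whose singular vectors are known in advance. We are not aware of an earlier result with polynomial, dimension-free losses for general matrices.

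The distance to rank $k$ measured by $\|\cdot\|_0$ is Valiant's \emph{rigidity} \cite{Val}. Singular values have been used to bound it from below, by Lokam \cite{Lok} for changes of bounded size and by Kashin and Razborov \cite{KR} for Hadamard matrices. Upper bounds, such as that of Alman and Williams \cite{AW}, have come from special algebraic structure.

\subsection{Contributions and Outline}

Throughout, $k$ and $H$ are positive integers and
\begin{equation}\label{eq:c}
c=\lceil 20k\log_2(2kH)\rceil .
\end{equation}

\textbf{Integer Approximation:} Theorem~\ref{thm:main} gives fewer than $c$ columns $C$ and a matrix $W$ with entries $0,\pm1$ such that
\[\|M-CW\|_F^2\le 12c\,\tau_k^2 .\]

\textbf{Optimality:} Theorem~\ref{thm:rank} shows that \eqref{eq:goal} fails for every $\Gamma$ if the rank of $L$ is at most $k\log_2H$. Theorem~\ref{thm:factor} shows that $\Gamma=\Omega(k\log H)$ if the rank is $O(k\log H)$ and $H\ge50k^2$. Both apply to arbitrary integer matrices $L$. In this range of $H$, the necessary rank and the error factor at that rank are thus determined up to constants.

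\textbf{Exact Entries and Rigidity:} Theorems~\ref{thm:cross} and~\ref{thm:converse} compare the rigidity $\Rig_M$ with the singular value tail for every amount of oversampling. For a suitable $s=O(k\log(2kH))$ they give
\[\Rig_M(s)\le12s\,\tau_k^2,\qquad \tau_s^2\le48sH^2\,\Rig_M(k).\]
The first bound is attained by an ordinary CUR approximation.

\textbf{Zero-One Matrices:} Theorem~\ref{thm:boolean} approximates any zero-one matrix by a zero-one matrix of rank at most $c^3$, with at most $13c^3\tau_k^2$ errors. It also shows that rank $k(k-3)/2$ can be necessary.

Section~\ref{sec:local} collects the local facts about minors and signed relations. Section~\ref{sec:main} derives the global bounds and ends with the questions that remain open.

\section{Local analysis for integer matrices}\label{sec:local}

We measure the compound matrix in two ways, by
\[e_s=\|C_s(M)\|_F^2\qquad\text{and}\qquad N_s=N_s(M)=\|C_s(M)\|_0 ,\]
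with $e_0=N_0=1$. Thus $N_s$ is the number of nonsingular submatrices of order $s$. By the Cauchy--Binet theorem, $e_s$ is the $s$-th elementary symmetric polynomial in the $\sigma_i^2$.

Section~\ref{sec:det} relates these two quantities. Section~\ref{sec:signed} constructs integer relations with small residual, and Section~\ref{sec:rank} gives the rank estimates behind the lower bounds.

\subsection{Bordered determinants and compound matrices}\label{sec:det}

The first two propositions are classical and hold for all real matrices.

\begin{proposition}[Bordering]\label{prop:border}
Let $R$ have linearly independent rows, and let $R'$ be obtained by appending a row $x^\top$. Let $A$ be square and nonsingular. Then
\begin{align}
\det(R'R'^\top)&=\det(RR^\top)\,\|x^\top(\Id-R^+R)\|^2,\label{eq:gram}\\
\det\begin{bmatrix}A&y\\x^\top&z\end{bmatrix}&=\det(A)\,(z-x^\top A^{-1}y).\label{eq:schur}
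\end{align}
\end{proposition}

\begin{proof}
Take the Schur complement of $RR^\top$ in $R'R'^\top$, and of $A$ in the bordered matrix.
\end{proof}

\begin{proposition}[Ratios and tails]\label{prop:tails}
For $s\ge k$,
\begin{equation}\label{eq:tails}
(s+1-k)\,e_{s+1}\le\tau_k^2\,e_s,\qquad \tau_s^2\,e_s\le(s+1)\,e_{s+1}.
\end{equation}
\end{proposition}

\begin{proof}
A monomial of $e_{s+1}$ contains at least $s+1-k$ factors $\sigma_i^2$ with $i>k$, so it occurs at least that often in $\tau_k^2e_s$. Next, $(s+1)e_{s+1}$ is obtained by multiplying each monomial of $e_s$ by the sum of the $\sigma_i^2$ that it omits. That sum is at least $\tau_s^2$.
\end{proof}

Integrality enters through the following comparison.

\begin{proposition}[Counting nonzero minors]\label{prop:count}
Let $M$ be an integer matrix of height at most $H$. For $s,d\ge1$,
\begin{gather}
N_s\le e_s\le(sH^2)^sN_s,\label{eq:compare}\\
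N_{k+d}\le(kH^2)^k\Bigl(\frac{\eu\,\tau_k^2}{d}\Bigr)^{d}N_k.\label{eq:decay}
\end{gather}
\end{proposition}

\begin{proof}
The square of a nonzero minor of order $s$ is at least $1$, and it is at most $(sH^2)^s$ by Hadamard's inequality. This is \eqref{eq:compare}. Iterating the first inequality in \eqref{eq:tails} gives $e_{k+d}\le e_k\tau_k^{2d}/d!$. Now use \eqref{eq:compare} and $d!\ge(d/\eu)^d$.
\end{proof}

\begin{proposition}[Changing few entries]\label{prop:sparse}
If $P$ and $Q$ are real matrices with $\|P-Q\|_0\le t$, then
\[N_s(P)\le\sum_{j=0}^{s}N_j(Q)\,\frac{t^{s-j}}{(s-j)!}.\]
\end{proposition}

\begin{proof}
Put $S=P-Q$ and expand $\det(Q_{I,J}+S_{I,J})$. Up to sign, each term is a product of $s-j$ entries of $S$, in distinct rows and columns, with the complementary minor of $Q_{I,J}$ of order $j$. If the determinant is nonzero, so is some term. The entries and the minor in that term determine $(I,J)$, and there are at most $N_j(Q)\,t^{s-j}/(s-j)!$ choices for them.
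\end{proof}

\subsection{Signed relations with small residual}\label{sec:signed}

In the next proposition, $a_i$ stands for the restriction of a column to the selected rows and $u_i$ for its residual. The triangle inequality would bound the error of a relation by $(\sum\|u_i\|)^2$. The sum of squares obtained here is what makes the final factor sharp.

\begin{proposition}[Signed relations]\label{prop:signed}
Let $a_1,\dots,a_c\in\Z^s$ have entries of modulus at most $H$, and let $u_1,\dots,u_c\in\R^m$. Suppose that $(cH+1)^{2s}\le2^c$. Then there are an index $l$ and coefficients $w_1,\dots,w_{l-1}\in\{0,\pm1\}$ such that
\[a_l=\sum_{i<l}w_ia_i,\qquad
\Bigl\|u_l-\sum_{i<l}w_iu_i\Bigr\|^2\le6\sum_{i\le l}\|u_i\|^2 .\]
\end{proposition}

\begin{proof}
Let $\xi$ be uniform on $\{0,1\}^c$ and put $Y=\sum_i\xi_ia_i$. Each coordinate of $Y$ takes at most $cH+1$ values. Writing $\Ent$ for Shannon entropy in bits, we have $\Ent(Y)\le c/2$. By the chain rule,
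\[\sum_{l=1}^c\Ent(\xi_l\mid Y,\xi_{l+1},\dots,\xi_c)=c-\Ent(Y)\ge\frac c2 .\]
Fix an index $l$ whose term is at least $1/2$. Put $F=(Y,\xi_{l+1},\dots,\xi_c)$ and $p=\Pr(\xi_l=1\mid F)$.

By concavity of the logarithm, the entropy of a bit with mean $p$ is at most
\[2\log_2\bigl(\sqrt p+\sqrt{1-p}\bigr)=\log_2\bigl(1+2\sqrt{p(1-p)}\bigr).\]
The function $v\mapsto\log_2(1+2\sqrt v)$ is increasing and concave, so Jensen's inequality gives
\[\E\,p(1-p)\ge\frac{(\sqrt2-1)^2}{4}>\frac1{24}.\]
Let $\xi'$ be a second sample from the conditional law of $\xi$ given $F$, conditionally independent of $\xi$. Then $\Pr(\xi_l\ne\xi_l')=2\,\E\,p(1-p)>1/12$.

Put $V=\sum_{i\le l}\xi_iu_i$ and $V'=\sum_{i\le l}\xi_i'u_i$. Conditioning does not increase the expected variance, and the $\xi_i$ are independent, so
\[\E\|V-V'\|^2=2\,\E\|V-\E(V\mid F)\|^2\le2\,\E\|V-\E V\|^2=\frac12\sum_{i\le l}\|u_i\|^2 .\]
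Hence some outcome has $\xi_l\ne\xi_l'$ and $\|V-V'\|^2\le6\sum_{i\le l}\|u_i\|^2$. By symmetry we may assume $\xi_l=1$ and $\xi_l'=0$. The two samples have the same value of $F$, so $\sum_{i\le l}(\xi_i-\xi_i')a_i=0$. Take $w_i=\xi_i'-\xi_i$.
\end{proof}

\subsection{Two rank estimates}\label{sec:rank}

\begin{proposition}[Entrywise polynomials]\label{prop:poly}
If $\rank D\le\rho$ and $P$ is obtained by applying a polynomial of degree at most $g$ to each entry of $D$, then $\rank P\le\binom{\rho+g}{g}$.
\end{proposition}

\begin{proof}
Write $D_{ij}=x_i^\top y_j$ with $x_i,y_j\in\R^\rho$. Each column of $P$ is a polynomial of degree at most $g$ in $x_i$, and these polynomials form a space of dimension $\binom{\rho+g}{g}$.
\end{proof}

A bound that is independent of the dimensions must survive the repetition of rows and columns. Unequal repetition can force exact agreement on a triangle.

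\begin{proposition}[Triangular obstruction]\label{prop:triangle}
Let $0\in\Sigma\subseteq\Z$, and let $G\in\R^{N\times N}$ have rank at most $k$. Suppose that $G_{ab}\in\Sigma$ for $a>b$ and that $G_{aa}\notin\Sigma$ for all $a$. For every $\Gamma>0$ there is a matrix $M$, formed by repeating rows and columns of the strictly lower triangular part of $G$, with the following property: every $L$ with entries in $\Sigma$ and $\|M-L\|_0\le\Gamma\tau_k(M)^2$ has rank at least $N-k$.
\end{proposition}

\begin{proof}
Choose an integer $T>\Gamma\|G\|_F^2$. Repeat row $a$ exactly $T^a$ times and column $b$ exactly $T^{N-b}$ times. Block $(a,b)$ of $M$ then has $T^{N+a-b}$ entries. The same repetition applied to $G$ gives a matrix of rank at most $k$ that differs from $M$ only in blocks with $a\le b$. Hence $\tau_k(M)^2\le T^N\|G\|_F^2$, and so $\|M-L\|_0<T^{N+1}$.

Select one copy of each row and each column, uniformly and independently, and let $L_0$ be the resulting $N\times N$ submatrix of $L$. Blocks with $a>b$ have at least $T^{N+1}$ entries. The expected number of positions below the diagonal where $L_0$ differs from $G$ is therefore less than one, and for some selection there is none. Then $L_0-G$ is upper triangular with nonzero diagonal. It has rank $N$, so $\rank L_0\ge N-k$.
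\end{proof}

\medskip
\noindent\textbf{Relation to earlier work.} The use of Proposition~\ref{prop:border} follows \cite{DRVW,ZO,dHH}, and the first inequality in \eqref{eq:tails} is due to Guruswami and Sinop \cite{GS}. Finding a signed relation from two equal subset sums is the pigeonhole argument of Siegel's lemma, in the form used by Eisenbrand and Shmonin \cite{ES} for integer cones. Proposition~\ref{prop:signed} adds control of the residual at the scale of the last vector in the relation. Proposition~\ref{prop:poly} is standard; see Alon \cite{Alon}.

\section{Main results for integer matrices}\label{sec:main}

Throughout this section $M\in\Z^{m\times n}$ has height at most $H$, and $c$ is given by \eqref{eq:c}.

\subsection{Volume sampling and integer approximation}

We first select rows. The lemma is a case of the theorem of Guruswami and Sinop \cite{GS}, and we include its short proof.

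\begin{lemma}[Row selection]\label{lem:rows}
There is a set $I$ of at most $2k-1$ rows such that $R=M_{I,:}$ satisfies $\|M-MR^+R\|_F^2\le2\tau_k^2$.
\end{lemma}

\begin{proof}
Put $s=2k-1$. If $\rank M\le s$, take rows that form a basis of the row space. Otherwise draw $I$ of size $s$ with probability $\det(RR^\top)/e_s$. Apply \eqref{eq:gram} to each row outside $I$. Every set of $s+1$ independent rows arises in $s+1$ ways, so the expected squared error is $(s+1)e_{s+1}/e_s$. By \eqref{eq:tails} this is at most $2\tau_k^2$.
\end{proof}

\begin{theorem}[Eckart--Young over the integers]\label{thm:main}
There are a set $J$ of fewer than $c$ columns and a matrix $W\in\{0,\pm1\}^{|J|\times n}$ such that the integer matrix $L=M_{:,J}W$ satisfies
\[\|M-L\|_0\le\|M-L\|_F^2\le12c\,\tau_k^2 .\]
\end{theorem}

\begin{proof}
Take $R$ from Lemma~\ref{lem:rows} and put $E=M(\Id-R^+R)$. Let $a_j$ and $u_j$ be the $j$-th columns of $R$ and $E$. Since $Mz=Ez$ whenever $Rz=0$,
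\begin{equation}\label{eq:transfer}
a_j=\sum_iw_ia_i\quad\Longrightarrow\quad M_{:,j}-\sum_iw_iM_{:,i}=u_j-\sum_iw_iu_i .
\end{equation}

Order the columns so that $\|u_1\|\le\dots\le\|u_n\|$, and scan them in this order, starting from $J=\emptyset$. Skip column $j$ if there is $w\in\{0,\pm1\}^J$ with
\[a_j=\sum_{i\in J}w_ia_i\qquad\text{and}\qquad
\Bigl\|u_j-\sum_{i\in J}w_iu_i\Bigr\|^2\le6c\,\|u_j\|^2 .\]
Otherwise append $j$ to $J$.

We claim that $J$ never reaches size $c$. With $\ell=\log_2(2kH)\ge1$,
\[cH+1\le22k\ell H=11\ell\,2^\ell\le2^{5\ell},\]
and hence $(cH+1)^{4k}\le2^c$. As $R$ has fewer than $2k$ rows, Proposition~\ref{prop:signed} would apply to the first $c$ columns appended. It expresses one of them, say column $j$, through its predecessors in $J$. By the ordering, the squared residual is at most $6c\|u_j\|^2$. Column $j$ would then have been skipped, which proves the claim.

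For a skipped column let $W_{:,j}$ be its vector $w$, padded with zeros. For $j\in J$ let $W_{:,j}$ be the corresponding unit vector. By \eqref{eq:transfer},
\[\|M-L\|_F^2\le6c\sum_j\|u_j\|^2=6c\,\|E\|_F^2\le12c\,\tau_k^2 .\]
The first inequality of the theorem holds because $M-L$ is integral.
\end{proof}

The approximation agrees with $M$ on the rows $I$ and the columns $J$. It can also be written in two-sided form at no further cost in accuracy.

\begin{corollary}[Integer skeleton]
The matrix in Theorem~\ref{thm:main} factors as $L=Z\,M_{I',J}\,W$, where $Z$ also has entries $0,\pm1$ and $|I'|=O(k\log^2(2kH))$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to $M_{:,J}^\top$ with $c$ in place of $k$. The tail is zero, so $M_{:,J}=ZM_{I',J}$ with $|I'|<\lceil20c\log_2(2cH)\rceil$.
\end{proof}

\subsection{Optimality of the rank and of the error factor}

The lower bounds of this subsection allow any integer matrix $L$, whether or not it is built from columns of $M$.

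\begin{theorem}[Necessary rank]\label{thm:rank}
For all $k$, $H$ and $\Gamma>0$ there is an integer matrix $M$ of height at most $H$ such that every integer matrix $L$ satisfying \eqref{eq:goal} has rank greater than $k\log_2H$.
\end{theorem}

\begin{proof}
Put $\nu=\lfloor\log_2H\rfloor+2$. The matrix $(2^{a-b-1})_{a,b=1}^{\nu}$ has rank one. Its diagonal entries equal $1/2$, and its entries below the diagonal are integers not exceeding $H$. Let $G$ be block diagonal with $k$ copies of it. Proposition~\ref{prop:triangle} with $\Sigma=\Z$ gives $\rank L\ge k\nu-k>k\log_2H$.
\end{proof}

For the error factor we use a rounded matrix of inner products. Subtracting an integer matrix from a real matrix $G$ leaves the entries $\exp(2\pi\mathrm{i}\,G_{xy})$ unchanged. A small difference of low rank would therefore give a low-rank approximation of a Fourier matrix.

\begin{theorem}[Necessary error factor]\label{thm:factor}
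Let $H\ge50k^2$ and $q=\lfloor H/k\rfloor$. For $x,y\in\{0,\dots,q-1\}^k$, let $M_{xy}$ be an integer nearest to $x^\top y/q$. Then $M$ has height at most $H$. If an integer matrix $L$ of rank at most $r$ satisfies \eqref{eq:goal} with $\Gamma\ge1$, and $\rho=r+k$, then
\[\Gamma\ge\max\left\{\frac{(k\ln H)^4}{640^2\,\rho^3},\;
\frac{(k\ln H)^2}{80^2\,\rho\ln^2(\rho+1)}\right\}.\]
\end{theorem}

\begin{proof}
Put $N=q^k$ and $G_{xy}=x^\top y/q$. We have $0\le G_{xy}<kq\le H$, which gives the height. Since $\rank G\le k$, we have $\tau_k\le\|M-G\|_F\le N/2$. The matrix $D=G-L$ has rank at most $\rho$, and
\[\|D\|_F\le(1+\sqrt\Gamma)\,N/2\le\sqrt\Gamma\,N .\]

We first pass to a large submatrix on which $D$ is uniformly small. Splitting each singular value of $D$ equally between the two factors gives $D_{xy}=\alpha_x^\top\beta_y$ with
\[\sum_x\|\alpha_x\|^2=\sum_y\|\beta_y\|^2=\sum_i\sigma_i(D)\le\sqrt\rho\,\|D\|_F\le N\sqrt{\rho\Gamma}.\]
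Let $X$ be the set of rows with $\|\alpha_x\|^2\le2\sqrt{\rho\Gamma}$, and define $Y$ likewise for the columns. By Markov's inequality $|X|,|Y|\ge N/2$. On $X\times Y$ we have $|D_{xy}|\le2\sqrt{\rho\Gamma}$.

Since $L$ is integral,
\[F_{xy}:=\exp(2\pi\mathrm{i}\,D_{xy})=\exp(2\pi\mathrm{i}\,x^\top y/q).\]
This is the Fourier matrix of $(\Z/q\Z)^k$, so $FF^*=N\,\Id$. Put $g=\lfloor40\sqrt{\rho\Gamma}\rfloor$, and let $P$ be obtained from $D_{X,Y}$ by applying the Taylor polynomial of degree $g$ of $\exp(2\pi\mathrm{i}\,t)$ to each entry. On $X\times Y$,
\[|F_{xy}-P_{xy}|\le\frac{(4\pi\sqrt{\rho\Gamma})^{g+1}}{(g+1)!}
\le\Bigl(\frac{4\pi\eu}{40}\Bigr)^{g+1}\le0.86^{40}<\frac12 .\]

The squared singular values of $F_{X,Y}$ are at most $N$ and sum to $|X||Y|$. The Eckart--Young theorem therefore gives
\[|X||Y|-N\rank P\le\|F_{X,Y}-P\|_F^2\le\tfrac14|X||Y| ,\]
so $\rank P\ge3N/16$. Also $q\ge\sqrt{50H}-1\ge6\sqrt H$. With Proposition~\ref{prop:poly} we obtain
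\[\binom{\rho+g}{g}\ge\frac{q^k}{6}\ge H^{k/2}.\]

On the other hand,
\[\binom{\rho+g}{g}=\sum_j\binom\rho j\binom gj\le\sum_j\frac{(\rho g)^j}{(j!)^2}\le\eu^{2\sqrt{\rho g}},
\qquad \binom{\rho+g}{g}\le(\rho+1)^g .\]
Hence $\rho g\ge(k\ln H)^2/16$ and $g\ln(\rho+1)\ge(k\ln H)/2$. Substituting $g\le40\sqrt{\rho\Gamma}$ gives the two bounds.
\end{proof}

\begin{definition}[Optimal integer error factor]
Let $\Gamma(k,H,r)$ be the infimum of the numbers $\Gamma$ such that every integer matrix of height at most $H$, of any size, has an integer approximation of rank at most $r$ satisfying \eqref{eq:goal}.
\end{definition}

\begin{corollary}[Sharp orders]\label{cor:sharp}
Let $H\ge50k^2$, so that $c=\Theta(k\log H)$, and fix $\alpha\ge1$. Then
\[\Gamma(k,H,r)=\begin{cases}\infty,& r\le k\log_2H,\\[2pt]
\Theta(k\log H),& c\le r\le\alpha c,\end{cases}\]
where the implied constants depend only on $\alpha$.
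\end{corollary}

\begin{proof}
Large identity matrices show that $\Gamma(k,H,r)\ge1$. Combine Theorems~\ref{thm:main} and~\ref{thm:rank} with the first bound of Theorem~\ref{thm:factor}.
\end{proof}

\noindent\textbf{Remark.} Over the reals, doubling the rank already gives the factor $2$, by Lemma~\ref{lem:rows}. The second bound of Theorem~\ref{thm:factor} shows that over the integers a constant factor is impossible until the rank reaches $(k\log H)^2$, up to logarithms of that quantity.

\subsection{Entries reproduced exactly by a CUR approximation}

If rational coefficients are allowed and errors are counted, every amount of oversampling gives a dimension-free bound.

\begin{definition}[Rigidity]
The rigidity of $M$ at rank $k$ is
\[\Rig_M(k)=\min\{\|M-L\|_0:\ L\in\R^{m\times n},\ \rank L\le k\}.\]
\end{definition}

For a nonsingular submatrix $M_{I,J}$ write $\mathsf{CUR}=M_{:,J}M_{I,J}^{-1}M_{I,:}$. The empty submatrix counts as nonsingular and gives $\mathsf{CUR}=0$. The next lemma is the double counting of \cite{ZO,dHH}, with indicators in place of squared determinants. The underlying link between wrong entries and rank-increasing borders is also used in rank testing \cite{KrS}.

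\begin{lemma}[Counting wrong entries]\label{lem:wrong}
Summing over the nonsingular submatrices of order $s$,
\[\sum_{I,J}\|M-\mathsf{CUR}\|_0\le(s+1)^2N_{s+1}.\]
\end{lemma}

\begin{proof}
The error vanishes on the rows $I$ and the columns $J$. By \eqref{eq:schur}, it is nonzero at another position $(i,j)$ exactly when $M_{I\cup\{i\},J\cup\{j\}}$ is nonsingular. A submatrix of order $s+1$ arises in this way at most $(s+1)^2$ times.
\end{proof}

\begin{theorem}[Oversampling bound for wrong entries]\label{thm:cross}
For every $d\ge1$ there is a nonsingular submatrix of order less than $k+d$ for which
\[\Rig_M(k+d-1)\le\|M-\mathsf{CUR}\|_0\le\frac{\eu\,(k+d)^2}{d}\,(kH^2)^{k/d}\,\tau_k^2 .\]
\end{theorem}

\begin{proof}
If $\rank M<k+d$, a largest nonsingular submatrix gives $\mathsf{CUR}=M$. Otherwise let $h_s$ be the average of $\|M-\mathsf{CUR}\|_0$ over the nonsingular submatrices of order $s$. Lemma~\ref{lem:wrong} gives $h_s\le(s+1)^2N_{s+1}/N_s$. The ratios telescope, and \eqref{eq:decay} yields
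\[\prod_{s=k}^{k+d-1}h_s\le(k+d)^{2d}\,\frac{N_{k+d}}{N_k}
\le(k+d)^{2d}(kH^2)^k\Bigl(\frac{\eu\,\tau_k^2}{d}\Bigr)^d .\]
Some $h_s$ is at most the $d$-th root of the right-hand side.
\end{proof}

\noindent\textbf{Remark.} The exponent $k/d$ is necessary. Let $d$ be a power of two dividing $k$, and let $U$ be a Hadamard matrix of order $d$. Let $M$ be block bidiagonal of order $k+d$, with identity blocks on the diagonal and $-HU$ above it. Then $\det M=1$, so $\Rig_M(k+d-1)\ge1$. For $v\in\R^d$, the vector $((HU)^{k/d}v,\dots,HUv,v)$ is mapped to $(0,\dots,0,v)$. Hence $\tau_k^2\le d\,(dH^2)^{-k/d}$, and the factor must be at least $(dH^2)^{k/d}/d$.

\medskip
The comparison of $e_s$ with $N_s$ also works in the opposite direction. No restriction is placed on the size of the changed entries.

\begin{theorem}[Converse bound]\label{thm:converse}
For every $d\ge1$, with $s=k+d$,
\[\tau_{s-1}^2\le\frac{4\eu\,s^2}{d}\,H^2\,(sH^2)^{k/d}\,\Rig_M(k).\]
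\end{theorem}

\begin{proof}
We may assume $\rank M\ge s$. Let $t=\Rig_M(k)$ be attained by $L$, so that $N_j(L)=0$ for $j>k$. Apply Proposition~\ref{prop:sparse} to the pair $(M,L)$ and then to the pair $(L,M)$. This gives
\[N_s\le\sum_{i\le j\le k}N_i\,\frac{t^{j-i}}{(j-i)!}\,\frac{t^{s-j}}{(s-j)!}
\le\sum_{i\le k}N_i\,\frac{(2t)^{s-i}}{(s-i)!}.\]
Put $\theta=e_s/e_{s-1}$ and $u=2t/\theta$. By Newton's inequalities the ratios $e_{j+1}/e_j$ are nonincreasing, so $N_i\le e_i\le e_s\theta^{i-s}$. Combining this with $e_s\le(sH^2)^sN_s$ gives
\[1\le(sH^2)^s\sum_{l\ge d}\frac{u^l}{l!}.\]
If $u\le1$, the sum is at most $2u^d/d!\le(2\eu u/d)^d$, and so
\[u\ge\frac{d}{2\eu}\,(sH^2)^{-1-k/d}.\]
The right-hand side is less than one, so this inequality also holds if $u>1$. Finally, \eqref{eq:tails} gives $\tau_{s-1}^2\le s\theta=2st/u$.
\end{proof}

\begin{corollary}[Rigidity in terms of singular values]\label{cor:rigidity}
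Let $d=\lceil2k\log_2(2kH)\rceil$ and $s=k+d$. Then
\[\Rig_M(s-1)\le12s\,\tau_k^2,\qquad \tau_{s-1}^2\le48sH^2\,\Rig_M(k).\]
\end{corollary}

\begin{proof}
With $\ell=\log_2(2kH)$ we have $sH^2\le4k\ell H^2\le\ell\,4^\ell\le8^\ell$. Hence $(sH^2)^{k/d}\le\sqrt8$. Also $s/d\le3/2$, and $\tfrac32\eu\sqrt8<12$.
\end{proof}

\noindent\textbf{Remark.} For Hadamard matrices of order $N$, the second inequality recovers the bound $\Omega(N^2/k)$ of \cite{KR} up to a factor $\log(2k)$, as long as $s\le N/2$. Its linear dependence on $k$ cannot be lowered to a smaller power. Indeed, for each small $\varepsilon>0$ there is $f>0$ such that large Walsh--Hadamard matrices satisfy $\Rig_M(N^{1-f})\le N^{1+\varepsilon}$ \cite{AW}, whereas $\tau_j^2=N(N-j)$.

\medskip
To compute the approximation we use a theorem of Anari, Liu, Oveis Gharan and Vinzant \cite{ALOV}. Give the elements of a matroid of rank $m$ positive weights, and give each basis a probability proportional to the product of its weights. Their exchange walk, started at a basis of probability $\mu_0$, is within total variation distance $\varepsilon$ of this distribution after $m\ln(1/(\varepsilon\mu_0))$ steps.

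\begin{proposition}[Computing the submatrix]\label{prop:alg}
Let $d$ and $s$ be as in Corollary~\ref{cor:rigidity}. In time polynomial in $m$, $n$ and $\log(2H)$, a randomised algorithm finds with probability at least $2/3$ a nonsingular submatrix of order less than $s$ with $\|M-\mathsf{CUR}\|_0\le240s\,\tau_k^2$.
\end{proposition}

\begin{proof}
If $\rank M\le k$, Gaussian elimination gives an exact factorisation. Otherwise $e_{k+1}\ge1$, and \eqref{eq:tails} shows that $(mnH^2)^{-k}\le\tau_k^2\le mnH^2$. We can therefore compute a rational number $\lambda$ of polynomial length with $d/20\le\lambda\tau_k^2\le d/10$.

Give each nonsingular submatrix $M_{I,J}$ the probability $\lambda^{|J|}/\zeta$, where $\zeta=\sum_j\lambda^jN_j$. These submatrices correspond to the column bases of $[\Id_m\ \ M]$, with weight $\lambda$ on the columns of $M$ and weight one on the others. The empty submatrix has probability $1/\zeta$, and $\zeta\le2^{m+n}\max(1,\lambda)^m$. The exchange walk thus samples the distribution to within $1/12$ in polynomial time.

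Since $\zeta\ge\lambda^kN_k$ and $(kH^2)^k\le2^d/4$, inequality \eqref{eq:decay} and $d\ge2$ give
\[\Pr(|J|\ge s)\le\frac{2^d}{4}\sum_{l\ge d}\Bigl(\frac{\eu}{10}\Bigr)^l<\frac18 .\]
By Lemma~\ref{lem:wrong},
\[\E\bigl(\|M-\mathsf{CUR}\|_0\,\mathbf 1_{|J|<s}\bigr)
\le\frac1\zeta\sum_{j<s}\lambda^j(j+1)^2N_{j+1}\le\frac{s^2}{\lambda}\le30s\,\tau_k^2 .\]
By Markov's inequality, the total failure probability is at most $\frac18+\frac18+\frac1{12}=\frac13$.
\end{proof}

\subsection{Approximation of zero-one matrices}

When $M$ has entries in $\{0,1\}$, the approximation can be required to have such entries too. Rank still means rank over $\R$.

\begin{theorem}[Stability of low rank for zero-one matrices]\label{thm:boolean}
Let $M\in\{0,1\}^{m\times n}$ and $c=\lceil20k\log_2(2k)\rceil$. There is $B\in\{0,1\}^{m\times n}$ with
\[\|M-B\|_0\le13c^3\,\tau_k^2,\qquad \rank B\le\min\{c^3,\;c\log_2(8m)\}.\]
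Conversely, for every $k\ge2$ and $\Gamma>0$ there is a zero-one matrix $M$ such that every zero-one matrix $B$ with $\|M-B\|_0\le\Gamma\tau_k^2$ has rank at least $k(k-3)/2$.
\end{theorem}

\begin{proof}
Take $L$ from Theorem~\ref{thm:main}, so that $\rank L\le c-1$ and $t=\|M-L\|_0\le12c\,\tau_k^2$. Define $Q_{ij}=L_{ij}(L_{ij}-1)$. This matrix is nonzero exactly where $L_{ij}\notin\{0,1\}$, so $\|Q\|_0\le t$. By Proposition~\ref{prop:poly} its rank is at most $K=\binom{c+1}{2}$.

Let $\nu_j=\|Q_{:,j}\|_0$. If $\nu_j=0$, put $X_j=\emptyset$. Otherwise let $\bar\nu_j$ be the least power of two that is at least $\nu_j$. Let $V_j$ be the span of the columns of $Q$ with at most $\bar\nu_j$ nonzero entries, and let $X_j$ be the union of the supports of the vectors in $V_j$. At most $K$ of these columns span $V_j$, so $|X_j|\le2K\nu_j$.

Form $B$ from $L$ by setting to zero the entries in rows $X_j$ of each column $j$. Since $X_j$ contains the support of $Q_{:,j}$, all entries of $B$ lie in $\{0,1\}$. As $c\ge20$,
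\[\|M-B\|_0\le(2K+1)\,t\le12c\,(c^2+c+1)\,\tau_k^2\le13c^3\tau_k^2 .\]

The spaces $V_j$ are nonzero and form a chain, so at most $K$ of them are distinct. There are also at most $\log_2(4m)$ possible values of $\bar\nu_j$. Hence $X_j$ takes at most $1+\min\{K,\log_2(4m)\}$ values. The columns of $B$ that share one value span a space of dimension at most $c-1$. This gives the rank bound.

For the converse, list the two-element subsets of $\{1,\dots,k\}$ as $S_1,\dots,S_N$ and put $G_{ab}=|S_a\cap S_b|$. This matrix has rank at most $k$. Its diagonal entries equal $2$ and its other entries lie in $\{0,1\}$. Proposition~\ref{prop:triangle} with $\Sigma=\{0,1\}$ gives $\rank B\ge\binom k2-k$.
\end{proof}

Three questions are left open. Corollary~\ref{cor:sharp} requires $H\ge50k^2$, and we do not know whether the factor in Theorem~\ref{thm:main} can be reduced when the height is bounded by a constant. The best dimension-free rank in Theorem~\ref{thm:boolean} lies between the orders $k^2$ and $k^3\log^3k$. Finally, the proof of Theorem~\ref{thm:main} tests up to $3^c$ sign patterns for each column. Proposition~\ref{prop:alg} runs in polynomial time but returns rational coefficients, and we do not know whether an integer approximation of the same quality can be found in polynomial time.

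\end{document}
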